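\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cd}{\mathcal D}
\newcommand{\cp}{\mathcal P}
\newcommand{\cx}{\mathcal X}
\newcommand{\cn}{\mathcal N}
\newcommand{\ce}{\mathcal E}
\newcommand{\cu}{\mathscr U}
\newcommand{\bk}{\mathbb K}
\newcommand{\br}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal Transformations of Uniform Designs\\ to Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
A uniform design is carried to a data set or a target distribution on $\br^s$ by a transformation. No discrepancy is lost if the target has independent components. We determine, up to logarithmic factors, how much must be lost otherwise. If the copula density is positive and $\beta$-H\"older, one explicit transformation sends every design of star discrepancy $\delta$ to a point set of $F$-discrepancy $O(\delta^{(\beta+1)/(\beta+s)})$. There are targets in this class for which no measurable transformation, with any number of inputs, has a better exponent. In particular, the Hlawka--M\"uck exponent $1/s$ is optimal for continuous densities and can be improved under any H\"older condition. We also find the optimal exponents for randomized designs and for scrambled nets, and the results hold for the generalized empirical $F$-discrepancy used in model-free subsampling. Every nondegenerate normal distribution has a transformation with only logarithmic loss, although the principal component map generically has exponent at most $1/s$. For the uniform distribution on the simplex the optimal exponent is $s/(2s-2)$, attained by the spacings of points drawn from $s$ Cantor sets.

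\section{Introduction}

Large collections of uniform designs are available on the unit cube, but the distributions and data sets that one wants to represent seldom have independent components. The usual remedy is the transformation method of Fang and Wang \cite{FW}. One chooses a map $G$ that sends the uniform distribution to the target $F$, and uses the image $G(\cd)$ of a design $\cd$ as a set of representative points.

Zhang et al.\ \cite{ZZZZ} based a model-free subsampling method on this idea. They introduced the generalized empirical $F$-discrepancy (GEFD) and proved that, under joint independence, coordinatewise inversion passes the discrepancy of the design on to the subdata. For dependent data they first rotate to principal components, a step that comes without a guarantee. Qu et al.\ \cite{QXZ} bound the GEFD of such subdata with an additional term for the joint geometry of the sample. This paper asks whether a better transformation can remove the independence assumption, and if not, what dependence costs.

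The classical general result is due to Hlawka and M\"uck \cite{HM}. Under a Lipschitz condition on the transformation, a design of discrepancy $\delta$ is mapped to a set of $F$-discrepancy $O(\delta^{1/s})$. This is still the bound quoted for copulas by Cambou et al.\ \cite[Section 4.2]{CHL}. Li et al.\ \cite{LKH} studied transformed designs for independent marginals. Smooth transformations can give fast rates for a fixed smooth integrand \cite{BO,ZC}, but discrepancy involves indicator functions, for which the known randomized rates approach $n^{-1/2}$ as $s$ grows \cite{HO,HW}. Cui et al.\ \cite{CDP} and Klebanov and Sullivan \cite{KS} built quadrature rules from mixture representations of the target. If the points are constructed afresh for each target, $F$-discrepancy $O((\log n)^{s-1/2}/n)$ is always possible \cite{ABN}; see \cite{AD} for an earlier bound and \cite{U} for lower bounds. Thus any polynomial loss is due to the reuse of a design. We know of no earlier polynomial lower bound on this loss that covers all transformations.

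Table 1 lists our results for designs of discrepancy about $1/n$. Each rate is attained by an explicit transformation, and no transformation has a better exponent. In the first two rows, optimality refers to the worst target in the class. In every row, randomization halves the loss.

\begin{table}[h]\centering
\caption{Optimal rates for transformed $n$-point designs, up to logarithmic factors.}
\smallskip
\begin{tabular}{lccc}\toprule
Target on $\br^s$ & Loss $\kappa$ & Deterministic & Randomized (root mean square)\\\midrule
Arbitrary & $\frac{s-1}{s}$ & $n^{-1/s}$ & $n^{-1/2-1/(2s)}$\\[3pt]
Positive $C^\beta$ copula density & $\frac{s-1}{s+\beta}$ & $n^{-(\beta+1)/(\beta+s)}$ & $n^{-1+(s-1)/(2s+2\beta)}$\\[3pt]
Uniform on the simplex & $\frac{s-2}{2s-2}$ & $n^{-s/(2s-2)}$ & $n^{-(3s-2)/(4s-4)}$\\[3pt]
Nondegenerate normal & $0$ & $n^{-1}$ & $n^{-1}$\\\bottomrule
\end{tabular}
\end{table}

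The lower bounds rest on a structural fact. A measurable map that performs well on all good designs must have level sets that are close to signed sums of few boxes. We prove this by switching points inside a design and then applying Smolyak's interpolation formula \cite{Sm}. For H\"older densities the argument ends with an entropy count in the manner of Kolmogorov and Tikhomirov \cite{KT}. For the simplex it ends with a count of shared binary digits. The upper bounds use median trees \cite{Be}, the composition method \cite{De,CDP} and Owen's variance formula \cite{Ow}. The upper bound in the first row is a stratification argument of a familiar kind; compare \cite{HO}.

Section 2 defines the loss of a transformation, and Section 3 states the general theorems. Section 4 gives the constructions and applies them to subsampling. Section 5 treats normal distributions and the simplex, and Section 6 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

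\section{Generators and Their Loss}

Let $s\ge2$, and let $\mathbb T^r=[0,1)^r$ carry Lebesgue measure $\lambda$ and addition modulo 1. A \emph{design} is a finite multiset $\cd\subset\mathbb T^r$, and a \emph{box} is a product of intervals. Let $\bk$ be the centered, wrap-around or mixture kernel \cite{Hi,ZFN}, that is, the product over the coordinates of one of
\begin{align*}
K^{\rm C}(u,v)&=1+\tfrac12|u-\tfrac12|+\tfrac12|v-\tfrac12|-\tfrac12|u-v|,\\
K^{\rm W}(u,v)&=\tfrac32-|u-v|+|u-v|^2,\\
K^{\rm M}(u,v)&=\tfrac{15}8-\tfrac14|u-\tfrac12|-\tfrac14|v-\tfrac12|-\tfrac34|u-v|+\tfrac12|u-v|^2 .
\end{align*}
For a signed measure $\sigma$ put $\|\sigma\|_{\bk}^2=\iint\bk\,d\sigma\,d\sigma$. Let $F$ be a distribution on $\br^s$ with marginals $F_j$, and put $T_F(x)=(F_1(x_1),\dots,F_s(x_s))$. For a point set $\cp$ with empirical distribution $F_\cp$, define
\[
D^*(\cp;F)=\sup_x|F_\cp(x)-F(x)|,\qquad D(\cp;F)=\big\|(F_\cp-F)\circ T_F^{-1}\big\|_{\bk}.
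\]
The first quantity is the $F$-discrepancy of \cite{FW}. The second is the GEFD of \cite{ZZZZ} when $F$ is the empirical distribution $F_\cx$ of a data set $\cx$. For the uniform target we write $D^*(\cd)$ and $D(\cd)$. We write $\lesssim$ for an inequality up to a constant factor, which may depend on $F,r,s$ and the base of a net, but not on the design or on $n$. Lemma 1 in Appendix A shows that $D\lesssim D^*$.

\begin{defi}
A \emph{generator} of $F$ with $r$ inputs is a Borel map $G$ on $\mathbb T^r$ such that $G(U)$ has distribution $F$ when $U$ is uniform. A \emph{random generator} is a jointly measurable random map all of whose realizations are generators.
\end{defi}

Infinite coordinates are allowed on a null set, and $x$ ranges over $[-\infty,\infty]^s$. Preserving the measure is necessary for consistency: if a fixed Borel map satisfies $D^*(G(\cd);F)\to0$ whenever $D^*(\cd)\to0$, then independent uniform points show that it is a generator. Composing a generator with a random shift, a digital shift or a scrambling gives a random generator.

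We use designs in three ways.
\begin{itemize}
\item $\cu_n$ is the set of all $n$-point designs with $D^*(\cd)\le A_r(\log n)^{r-1}/n$. Here $A_r$ is a large constant, fixed in the proof of Lemma 3.
\item $\Pi\cd$ is the design $\cd$ after a uniform random shift, as in \cite{ZZZZ}, followed by Owen's nested scrambling in base 2 \cite{Ow}.
\item $\cn_n$, for $n=b^m$ and $m=0,1,\dots$, is any sequence of $(0,m,r)$-nets in a fixed base $b$, after nested scrambling in that base. Such a net has one point in each $b$-adic box of volume $1/n$. They exist for every prime $b\ge r$ \cite{Ni}.
\end{itemize}
The symbols $\lessapprox$ and $\gtrapprox$ hide, in addition to a constant, a fixed power of $\log n$ or of $\log(2+1/\delta)$, where $\delta$ is the discrepancy of the design.

\begin{defi}
The distribution $F$ has \emph{loss at most} $\kappa$ if some generator $G$ with $s$ inputs satisfies
\begin{align}
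D^*(G(\cd);F)&\lessapprox D^*(\cd)^{1-\kappa}&&\text{for every design }\cd,\tag{U1}\\
\E\,D^2(G(\Pi\cd);F)&\lessapprox D(\cd)^{2-\kappa}&&\text{for every design }\cd,\tag{U2}\\
\E\,D^2(G(\cn_n);F)&\lessapprox n^{\kappa-2}.\tag{U3}
\end{align}
It has \emph{loss at least} $\kappa$ if, for every number $r$ of inputs and as $n\to\infty$,
\begin{align}
\sup_{\cd\in\cu_n}D(G(\cd);F)&\gtrapprox n^{\kappa-1}&&\text{uniformly over generators }G,\tag{L1}\\
\sup_{\cd\in\cu_n}\E\,D^2(G(\cd);F)&\gtrapprox n^{\kappa-2}&&\text{uniformly over random generators }G,\tag{L2}\\
\E\,D^2(G(\cn_n);F)&\ne O(n^{\kappa'-2})&&\text{for every generator $G$ and }\kappa'<\kappa.\tag{L3}
\end{align}
\end{defi}

In (L1) and (L2) the generator may depend on $n$, and the design is the worst member of $\cu_n$. In (L3) the generator is fixed, but it may be chosen with knowledge of the unscrambled nets.

\section{Optimal Loss under Dependence}

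For $\beta>0$, let $C^\beta$ consist of the functions on $[0,1]^s$ whose derivatives of order $d=\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-d$. Let $C^0$ consist of the continuous functions.

\begin{theorem}
{\rm(a)} Every distribution on $\br^s$ has loss at most $1-1/s$.

{\rm(b)} If $F$ has a copula with a strictly positive density in $C^\beta$, $\beta>0$, then $F$ has loss at most $(s-1)/(s+\beta)$.

In both cases {\rm(U1)} holds without a logarithmic factor.
\end{theorem}

The next theorem shows that these exponents cannot be improved.

\begin{theorem}
For every $\beta\ge0$ there is a copula with a density $p\in C^\beta$, $1/2\le p\le3/2$, that has loss at least $(s-1)/(s+\beta)$.
\end{theorem}

So the independence assumption in \cite{ZZZZ} cannot be removed by any rotation, transport map or learned generator. The exponent $(\beta+1)/(\beta+s)$ exceeds the Monte Carlo exponent $1/2$ exactly when $\beta>s-2$. After randomization the Monte Carlo rate can always be beaten.

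The exponent can be explained as follows. At resolution $1/k$, a $C^\beta$ density has $k^s$ free features of height $k^{-\beta}$. A generator with error $\Lambda/n$ is described at this resolution by $sk$ level sets of about $\Lambda$ boxes each, up to a set of measure about $k\Lambda/n$. Either $k\Lambda\gtrapprox k^s$, or the exceptional set is large enough to hide the features. The two alternatives meet at $k^{s+\beta}=n$.

The optimal maps in Theorem 1(b) are discontinuous. Ordinary smooth maps gain nothing from the smoothness of the target.

\begin{theorem}
Let $G$ be a generator of $F$. Suppose that some $F_j\circ G_j$ is continuously differentiable near a point at which $q\ge2$ of its partial derivatives are nonzero. Then, with $\kappa=1-1/q$, the bounds in {\rm(L1)} and {\rm(L3)} hold for this $G$, and the bound in {\rm(L2)} holds for its uniform random shift. The constants depend on $G$.
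\end{theorem}

For inverse Rosenblatt maps one typically has $q=s$. Theorem 3 also gives a converse to the independence theorem of \cite{ZZZZ}. Suppose that $T_F\circ G$ is continuously differentiable on $(0,1)^s$ with nonsingular Jacobian, and that (U1) holds with $\kappa<1/2$. Then each row of the Jacobian has exactly one nonzero entry. By connectedness their positions do not change, so the components of $T_F\circ G$ depend on distinct single inputs. Hence $F$ has independent components.

\section{Construction of the Generators}

By Sklar's theorem it is enough to generate a copula $\mu$ of $F$ and then apply the marginal quantile functions. At $0$, a quantile function is given the left endpoint of the support as its value.

\begin{algo}[Arbitrary copula]\leavevmode
\begin{enumerate}
\item Starting from $[0,1]^s$, repeatedly split each closed box into two closed boxes of equal $\mu$-measure, using the coordinates in cyclic order.
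\item Let the binary digits of $u_1$ select a nested sequence of these boxes.
\item Output the lower corner of their intersection.
\end{enumerate}
\end{algo}

The second construction uses the composition method. Let $\sum_k\omega_kH_k$ be a finite or countable mixture of product distributions, and let $B\subset\mathbb T^s$ be a half-open box. Cut $B$ along the first axis into consecutive slices of relative widths $\omega_k$. Rescale the $k$th slice to $\mathbb T^s$ and apply the marginal quantile functions of $H_k$. We call this the \emph{composition map} on $B$. Under it, the preimage of an orthant $\{y\le x\}$ consists of at most one box for each component.

Let $p$ be a density as in Theorem 1(b). Let $P_l$ be the orthogonal projection onto the functions that are polynomials of degree at most $d$ in each variable on every dyadic cube of side $2^{-l}$.

\begin{algo}[H\"older copula density]\leavevmode
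\begin{enumerate}
\item Put $w_l=C_02^{-l\beta}$, with $C_0$ large. For a large $l_0$, write
\[
p=p_*+\sum_{l\ge l_0}p_l,\qquad p_l=w_l+P_{l+1}p-P_lp,\qquad p_*=P_{l_0}p-\sum_{l\ge l_0}w_l .
\]
\item Cut $\mathbb T^s$ along the first axis into consecutive slabs $S_*,S_{l_0},S_{l_0+1},\dots$ of widths $\int p_*,w_{l_0},w_{l_0+1},\dots$. On $S_*$ use the composition map of the normalized $p_*$.
\item Identify $S_l$ affinely with $\mathbb T^s$. On the part that corresponds to a dyadic cube $Q$ of side $2^{-l}$, use the composition map of the normalized restriction of $p_l$ to $Q$.
\end{enumerate}
\end{algo}

Appendix A shows that each density in steps 2 and 3 is a mixture of boundedly many product densities.

When $F=F_\cx$ for a data set of $N$ rows, $G(\Pi\cd)$ is almost surely a subsample of $\cx$, with repetitions allowed. This gives a design-based subsampling guarantee that needs no independence.

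\begin{coro}
Let $\cx\subset\br^s$ be any data set, and write $\delta=D(\cd)$. Algorithm 1 gives a generator $G$ of $F_\cx$ such that, for all $\cd\subset\mathbb T^s$,
\[
\E\,D^2(G(\Pi\cd);F_\cx)\le C_s\,\delta^{1+1/s}\log^s(2+1/\delta).
\]
Suppose moreover that $F$ is as in Theorem 1(b), with continuous marginals and generator $G'$, and that a map $\Psi$ sends $F$ to $F_\cx$ with $\|T_F(\Psi(y))-T_F(y)\|_\infty\le\eta$ almost everywhere. Then
\[
\E\,D^2(\Psi\circ G'(\Pi\cd);F_\cx)\le C_F\big(\delta^{2-(s-1)/(s+\beta)}+\eta\delta\big)\log^s(2+1/\delta).
\]
\end{coro}

If $\cx$ is an independent sample from $F$, such maps exist with $\eta=O((\log N)^{3/4}N^{-1/s})$ almost surely. This is the bound of Garc\'ia Trillos and Slep\v cev \cite{GS} on the $\infty$-transportation distance, applied to the copula. For comparison, random sampling with replacement has expected squared GEFD of order $1/n$.

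\section{Examples}

\subsection{Normal Distributions}

For a centered normal target, the population version of the rotation-inversion construction of \cite{ZZZZ} is $G(u)=V(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_s))^T$, where the columns of $V$ are the scaled principal axes. It loses nothing in the rotated coordinates. In the original coordinates, Theorem 3 applies with $q=s$ as soon as one row of $V$ has no zero entry. The same holds if $V$ is a Cholesky factor. This loss can be avoided.

\begin{theorem}
Every nondegenerate normal distribution has loss at most $0$. More precisely, it has a generator with
\[
D^*(G(\cd);F)\lesssim D^*(\cd)\,\log^{s(s+1)/2}\big(2+1/D^*(\cd)\big)\qquad\text{for all }\cd\subset\mathbb T^s .
\]
\end{theorem}

\subsection{The Simplex}

Mixture experiments and compositional data live on $\{x\ge0:\ x_1+\dots+x_s=1\}$. The last component of the standard map of Fang and Wang \cite{FW} is $\prod_{i<s}u_i^{1/(s-i)}$. By Theorem 3, this map loses at least $(s-2)/(s-1)$. The following map loses half as much.

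\begin{algo}[Cantor spacings]\leavevmode
\begin{enumerate}
\item For $i=1,\dots,s$, let $Z_i$ be the number whose binary digits are $0$ in the positions congruent to $i$ modulo $s$, and are the digits of $u_i$, in order, in the other positions.
\item Place $Z_1,\dots,Z_s$ on a circle of length 1, breaking ties by index.
\item Output $G_i(u)$, the length of the gap that follows $Z_i$, for $i=1,\dots,s$.
\end{enumerate}
\end{algo}

\begin{theorem}
Let $s\ge3$. The uniform distribution on the simplex has loss at most and at least $(s-2)/(2s-2)$. Algorithm 3 is a generator that attains this loss.
\end{theorem}

\section{Conclusion}

Reusing a uniform design for a dependent target has a polynomial cost in general. We have found the exact exponent of this cost for arbitrary targets, for positive H\"older copula densities and for the simplex, and have shown that it vanishes for normal distributions. The lower bounds concern equally weighted images of designs under generators. They do not cover importance weights or rejection. The results are asymptotic in fixed dimension, and we have not optimized the constants or the logarithmic factors. The exact losses of the sphere and of the ball remain open.

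\section*{Appendix A}

Write $\e(x)=\exp(2\pi ix)$ and $\hat\sigma(h)=\int\e(-h\cdot u)\,d\sigma(u)$, and put $\bar h=\prod_i\max(1,|h_i|)$.

\begin{lemma}
Let $\rho$ be the $k$-fold product of the sum of Lebesgue measure on $[0,1]$ and the unit mass at $1$. Every finite signed measure $\sigma$ on $[0,1]^k$ satisfies
\[
\sum_{h\in\mathbb Z^k}|\hat\sigma(h)|^2/\bar h^2\ \lesssim\ \|\sigma\|_\bk^2\ \lesssim\ \int\sigma([0,t])^2\,d\rho(t).
\]
Consequently $D(\cp;F)\lesssim D^*(\cp;F)$, and $\E D^2(\cp;F)\lesssim\sup_x\E|F_\cp(x)-F(x)|^2$ for random $\cp$. All constants depend only on the dimension.
\end{lemma}

\begin{proof}
Let $k=1$ and $\sigma_0=\sigma([0,1])$. Put $g(t)=\sigma([0,t])$ for $t<1/2$ and $g(t)=\sigma((t,1])$ for $t\ge1/2$. Direct calculation gives
\begin{gather*}
\|\sigma\|_{\rm C}^2=\sigma_0^2+\int g^2,\qquad
\|\sigma\|_{\rm W}^2=\frac43\sigma_0^2+\sum_{h\ne0}\frac{|\hat\sigma(h)|^2}{2\pi^2h^2},\\
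\|\sigma\|_{\rm M}^2=\frac12\|\sigma\|_{\rm W}^2+\frac12\int(g-\sigma_0)^2+\frac58\sigma_0^2 .
\end{gather*}
Also $\hat\sigma(h)=\sigma_0+2\pi ih\int\sigma([0,t])\e(-ht)\,dt$. With Parseval's identity we get $\|\sigma\|_{\rm W}^2\lesssim\|\sigma\|_{\rm M}^2\lesssim\|\sigma\|_{\rm C}^2\lesssim\int\sigma([0,t])^2d\rho$. Inequalities between positive semidefinite kernels are preserved by tensor products, which proves the general case. The consequences follow because each $T_F^{-1}([0,t])$ is a monotone limit of orthants.
\end{proof}

We next recall Owen's formula. Fix a base $b$. Let $E_l$ average a function of one variable over the $b$-adic intervals of length $b^{-l}$, and let $E_{-1}=0$. For $l\in\mathbb N_0^r$ put $|l|=\sum_il_i$ and $Q_l=\bigotimes_i(E_{l_i}-E_{l_i-1})$. Write $u\sim_ku'$ if $u$ and $u'$ have the same first $k$ digits. Owen \cite{Ow} showed that the average of $f\in L_2$ over a nested scrambling of any $n$-point design $\cd$ is unbiased, with variance
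\begin{equation}\label{owen}
\sum_{l\ne0}\Gamma_l\|Q_lf\|_2^2,\qquad
\Gamma_l=\frac1{n^2}\sum_{u,u'\in\cd}\ \prod_{i:\,l_i\ge1}\frac{b\one\{u_i\sim_{l_i}u_i'\}-\one\{u_i\sim_{l_i-1}u_i'\}}{b-1}\ \ge0 .
\end{equation}
For a $(0,m,r)$-net, counting the points in $b$-adic boxes gives
\begin{equation}\label{gain}
\Gamma_l=0\ \text{ if }0<|l|\le m,\qquad \Gamma_l\le b^r/n\ \text{ if }|l|>m,\qquad \Gamma_l=1/n\ \text{ if }\textstyle\sum_i(l_i-1)_+\ge m .
\end{equation}

A \emph{$\Lambda$-sum} is a sum of at most $\Lambda$ functions $\pm\one_B$, where the $B$ are boxes.

\begin{lemma}
Let $f:\mathbb T^r\to\{0,1\}$ be Borel and $0<\delta\le1/2$. Write ${\rm err}(\cd)=|\cd|^{-1}\sum_{u\in\cd}f(u)-\int f$.

{\rm(a)} Suppose that $g^-\le f\le g^+$ for $\Lambda$-sums $g^\pm$ with $\int(g^+-g^-)\le\Lambda\delta$. Then $|{\rm err}(\cd)|\le(2^r+1)\Lambda\delta$ whenever $D^*(\cd)\le\delta$.

{\rm(b)} Suppose that $\|f-g\|_1\le\Lambda\delta$ for a $\Lambda$-sum $g$. Then $\E\,{\rm err}(\Pi\cd)^2\lesssim\Lambda\delta^2\log^r(1/\delta)$ whenever $D(\cd)\le\delta$. The same bound holds for $\E\,{\rm err}(\cn_n)^2$ if $\delta=1/n$.
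\end{lemma}

\begin{proof}
Part (a) holds because the error on any box is at most $2^rD^*(\cd)$.

For (b), let $m=\lceil\log_b(1/\delta)\rceil$. The operator $Q_l$ has norm at most $2^r$ on $L_1$. For a box $B$ we have $\|Q_l\one_B\|_1\lesssim b^{-|l|}$, since in each variable only the two intervals containing the endpoints contribute. Since $0\le f\le1$, every orthogonal projection $Q$ satisfies $\|Qf\|_2^2=\langle f,Qf\rangle\le\|Qf\|_1$. Apply this to $Q_l$ and to ${\rm Id}-\sum_{|l|\le m}Q_l$, and write $f=g+(f-g)$. This gives
\begin{equation}\label{energy}
\|Q_lf\|_2^2\lesssim\Lambda b^{-|l|}\quad(|l|\le m),\qquad\sum_{|l|>m}\|Q_lf\|_2^2\lesssim\Lambda\delta m^r .
\end{equation}
The assertion for nets follows from \eqref{owen}, \eqref{gain} and \eqref{energy}.

Now let $b=2$, and let $\nu$ be the empirical measure of the randomly shifted design. A box satisfies $|\hat\one_B(h)|\le1/\bar h$. Parseval's identity and Lemma 1 therefore give $\E(\nu(B)-\lambda(B))^2\lesssim\delta^2$. In base 2 we have $\Gamma_l=\sum_\chi(\int\chi\,d\nu)^2$, where $\chi$ runs over the at most $2^{|l|}$ Haar functions of level $l$, normalized to take the values $0,\pm1$. For $l\neq0$ each $\chi$ is a $2^r$-sum with integral zero, so $\E\Gamma_l\lesssim2^{|l|}\delta^2$.

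If $|l|>m$, the supports of these Haar functions refine a partition into congruent boxes $B$ whose number is of order $2^m$. Hence $\Gamma_l\le\sum_B\nu(B)^2$, and $\E\Gamma_l\lesssim2^m(2^{-2m}+\delta^2)\lesssim\delta$. Insert the two bounds and \eqref{energy} into \eqref{owen}.
\end{proof}

Say that $G$ has \emph{brackets of size} $\Lambda(\delta)$ if, for all $x$ and all small $\delta$, the function $f=\one\{G\le x\}$ satisfies the hypothesis of Lemma 2(a) with $\Lambda=\Lambda(\delta)$. By Lemmas 1 and 2, brackets of size $\lessapprox\delta^{-\kappa}$ imply (U1)--(U3). Applying marginal quantile functions to a generator of the copula preserves this property, because the preimage of an orthant under them is an orthant or is empty.

\begin{proof}[\bf Proof of Theorem 1(a)]
The splits in Algorithm 1 are possible because $\mu$ has continuous marginals. For the same reason the boxes of depth $h$ overlap only in $\mu$-null sets. Each has measure $2^{-h}$ and corresponds to an interval of values of $u_1$ of length $2^{-h}$.

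Call a closed box $\prod_j[a_j,b_j]$ \emph{cut} if it is neither contained in $[0,x]$ nor disjoint from it. A cut box has $a_j\le x_j<b_j$ for some $j$. At a split in coordinate $j$, only one child inherits this property. Hence at most $s2^{h-\lfloor h/s\rfloor}$ boxes of depth $h$ are cut. Their total measure tends to zero, so $\lambda\{G\le x\}=\mu([0,x])$ and $G$ is a generator.

Let $m=\lceil\log_2(1/\delta)\rceil$. Form $g^-$ from the intervals of the maximal boxes of depth at most $m$ that lie in $[0,x]$. Each such box is the root or a child of a cut box. To form $g^+$, add the intervals of the cut boxes of depth $m$. These are brackets of size $O(\delta^{-(1-1/s)})$, with a constant depending only on $s$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 1(b)]
The $P_l$ are uniformly bounded on $L_\infty$, so Taylor's theorem gives $\|p-P_lp\|_\infty\lesssim2^{-l\beta}$. On any cube, the tensor Bernstein polynomials of degree $d$ are nonnegative product functions that form a basis and sum to 1. The coefficients of a polynomial $\varphi$ in this basis are at most $A\|\varphi\|_\infty$ in absolute value, where $A=A(d,s)$. Thus $w+\varphi$ is a nonnegative combination of $(d+1)^s$ product densities whenever $w\ge A\|\varphi\|_\infty$.

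Choose $C_0$ so that $w_l\ge A\|P_{l+1}p-P_lp\|_\infty$ for all $l$. On a dyadic cube $Q$ of side $2^{-l}$, the function $p_l$ is then a nonnegative combination of $2^s(d+1)^s$ product densities. By orthogonality $\int_Qp_l=w_l\lambda(Q)$. For large $l_0$, on each cube of side $2^{-l_0}$ the function $p_*$ is within $(\min p)/A$ of a value of $p$. So $p_*$ is also a finite nonnegative combination of product densities. Hence Algorithm 2 is well defined and generates $p$.

Fix $x$. At level $l$, the cubes whose closures lie in $[0,x]$ form a box $B_l^-$, and those whose closures meet $[0,x]$ form a box $B_l^+$. These boxes differ by at most $s2^{l(s-1)}$ cubes. Choose $L$ with $2^{L(s+\beta)}$ of order $1/\delta$, and put $L'=\lceil L(1+\beta)/\beta\rceil$. We bracket $\one\{G\le x\}$ slab by slab.
\begin{itemize}
\item On $S_*$, and on $S_l$ for $l\le L$, it is exactly a sum of $O(1)$ and $O(2^{l(s-1)})$ boxes, respectively.
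\item For $L<l\le L'$, use the copies of $B_l^\pm$ in $S_l$. They differ in volume by at most $sw_l2^{-l}$.
\item The remaining slabs form one box of volume $O(2^{-L'\beta})$. On it use $0$ and $1$.
\end{itemize}
With $\kappa=(s-1)/(s+\beta)$, this takes $O(2^{L(s-1)}+L')=O(\delta^{-\kappa})$ boxes. The total gap is $O(2^{-L(1+\beta)})=O(\delta^{1-\kappa})$.
\end{proof}

\begin{proof}[\bf Proof of Corollary 1]
The first bound follows from Lemmas 1 and 2(b) and the brackets of Theorem 1(a). For the second, $\one\{\Psi\circ G'\le x\}$ can differ from $\one\{G'\le x\}$ only if $|F_j(G_j')-F_j(x_j)|\le\eta$ for some $j$, up to a null set. This event has measure at most $2s\eta$. Apply Lemma 2(b) with $\Lambda=O(\delta^{-(s-1)/(s+\beta)})+2s\eta/\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 4]
The density is a product function times $\exp(\sum_{i<j}a_{ij}x_ix_j)$. On the cube $z+[0,1)^s$, $z\in\mathbb Z^s$, put $y=x-z$. Let $y_{ij}=y_j$ if $a_{ij}\ge0$ and $y_{ij}=1-y_j$ otherwise. Then $a_{ij}x_ix_j-|a_{ij}|y_iy_{ij}$ is affine. So on this cube the density is a positive product function times
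\[
\exp\Big(\sum_{i<j}|a_{ij}|y_iy_{ij}\Big)=\sum_{(k_{ij})}\ \prod_{i<j}\frac{(|a_{ij}|y_iy_{ij})^{k_{ij}}}{k_{ij}!}.
\]
Every term is a nonnegative product function. Thus $F$ is a mixture of product distributions indexed by $z$ and $(k_{ij})$. With $A=\sum|a_{ij}|$, the terms with $\sum k_{ij}\ge M$ carry at most the fraction $A^M/M!$ of the mass of each cube. The cubes with $\|z\|_\infty\ge M$ have total mass $O(\exp(-cM^2))$.

List the components in increasing order of $\max(\|z\|_\infty,\sum k_{ij})$, and let $G$ be the composition map on $\mathbb T^s$. For $M$ a large multiple of $\log(1/\delta)$, all but the first $O(M^{s+s(s-1)/2})$ slices lie in one box of volume at most $\delta$. This gives brackets of size $O(\log^{s(s+1)/2}(1/\delta))$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 5, upper bound]
We first find the distribution of $G$. Let $h\in\mathbb Z^s\setminus\{0\}$ with $\sum h_i=0$, and let $2^{k-1}$ be the largest power of 2 that divides every $h_i$. At least two of the integers $h_i/2^{k-1}$ are odd, so one of them has $i\not\equiv k\pmod s$. The $k$th digit of this $Z_i$ is a fair bit, independent of all other digits, and flipping it changes the sign of $\e(h\cdot Z)$. Thus $\E\,\e(h\cdot Z)=0$.

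It follows that, after a common independent uniform rotation, all nontrivial Fourier coefficients of $Z$ vanish. So every rotation-invariant function of $Z$ has the same law as for $s$ independent uniform points. The circular spacings of such points are uniform on the simplex and independent of the cyclic order of the labels. Hence $G$ is a generator.

For the brackets we may assume $x\in[0,1]^s$. Put $\theta=1-1/s$ and $\Xi=\{0,\pm x_1,\dots,\pm x_s\}$ modulo 1. If $u_i$ ranges over a dyadic interval $I_i$ of length $2^{-d_i}$, at least $(d_i-1)/\theta$ leading digits of $Z_i$ are fixed. So the smallest closed interval $A_i$ containing these values of $Z_i$ has length at most $4\cdot2^{-d_i/\theta}$.

Grow a binary tree of dyadic boxes $\prod_iI_i$ from $\mathbb T^s$ as follows. If some $A_j-A_i$ with $i\ne j$ meets $\Xi$ modulo 1, choose such a pair and halve the longer of $I_i$ and $I_j$. Otherwise the box is a leaf. On a leaf, no fractional part $\{Z_j-Z_i\}$ can cross $0$ or $x_i$, and $G_i=\min_{j\ne i}\{Z_j-Z_i\}$. So $\one\{G\le x\}$ is constant on each leaf.

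Let $\rho_{ij}=\rho_{ji}$ be the distance on the circle from $Z_j-Z_i$ to $\Xi$. Consider a point in a box of depth $m=\sum_id_i$. The last halving of $I_i$, if there was one, shows that $\min_{j\ne i}\rho_{ij}\le32\cdot2^{-d_i/\theta}$. This bound is trivial if $d_i=0$. Join each $i$ to the index $j$ that minimizes $\rho_{ij}$, breaking ties by a fixed order on the pairs. The resulting graph $\mathcal F$ is a forest, and each edge is chosen by at most two vertices. Since $\rho_{ij}\le1$,
\[
\prod_{\{i,j\}\in\mathcal F}\rho_{ij}^2\le\prod_i\min_{j\ne i}\rho_{ij}\le32^s\,2^{-m/\theta}.
\]
For a fixed forest, the differences along its at most $s-1$ edges are independent and uniform. The corresponding $\rho_{ij}$ are therefore independent with bounded densities. Their product is at most $\tau\le1$ with probability $O(\tau\log^{s-2}(2/\tau))$. Summing over forests, the boxes of depth $m\ge1$ have total volume $O(m^{s-2}2^{-m/(2\theta)})$. Their number is thus $O(m^{s-2}2^{m\kappa})$, where $\kappa=1-1/(2\theta)=(s-2)/(2s-2)$.

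Take $m=\lceil\log_2(1/\delta)\rceil$. Form $g^-$ from the leaves of depth at most $m$ on which $G\le x$, and add the non-leaves of depth $m$ to form $g^+$. These are brackets of size $\lessapprox\delta^{-\kappa}$.
\end{proof}

\section*{Appendix B}

Let $J\subset\{1,\dots,r\}$ be nonempty and $a\in[-1,1]^J$. For $\omega\subset J$, let $a_\omega\in\br^r$ agree with $a$ on $\omega$ and vanish elsewhere. Define
\[
\Delta_af(u)=\sum_{\omega\subset J}(-1)^{|\omega|}f(u+a_\omega),\qquad v(a)=\prod_{i\in J}|a_i|,\qquad n_a=\min\{n,1/v(a)\}.
\]
For a possibly random generator $G$, put $Y_j=F_j\circ G_j$, regarded modulo 1, and
\[
\ce_j(a)=\sum_{h\ne0}h^{-2}\|\Delta_a\e(hY_j)\|_2^2,\qquad R_n(G)=\sup_{j,J,a}\ n_a\,\E\,\ce_j(a).
\]
We call $R_n(G)$ the \emph{roughness} of $G$. Since $\Delta_a1=0$, Parseval's identity in $t$ gives, for every arc $I$,
\begin{equation}\label{arc}
\int_0^1\|\Delta_a\one\{Y_j-t\in I\}\|_2^2\,dt\le\ce_j(a).
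\end{equation}

The next lemma shows that roughness forces a large discrepancy.

\begin{lemma}
Let $n\ge2^{r+1}$.

{\rm(a)} Every generator satisfies $R_n(G)\lesssim1+n\log n\,\sup_{\cd\in\cu_n}D(G(\cd);F)$.

{\rm(b)} Every random generator satisfies $R_n(G)\lesssim n^2\sup_{\cd\in\cu_n}\E D^2(G(\cd);F)$.

{\rm(c)} If a generator satisfies $\E D^2(G(\cn_n);F)=O(n^{\kappa'-2})$ with $0<\kappa'<1$, then $R_n(G)=O(n^{\kappa'})$.

The constants in {\rm(a)} and {\rm(b)} depend only on $r$ and $s$.
\end{lemma}

\begin{proof}
Fix $j,J,a$, and put $q=\lceil2^{-r}n_a\rceil$. Then $2^{|J|-1}q\le n$ and $qv(a)\le2$. Let $H$ and $H'$ be Hammersley sets with $q$ and $n-2^{|J|-1}q$ points. For either set, the number of points in a box differs from its proportional share by $O((\log n)^{r-1})$ \cite[Chapter 3]{Ni}. The same holds for boxes on the torus, and hence for all translates of these sets.

For $z\in\mathbb T^r$ and $\eta\in\{\pm1\}^H$, let $\cd_{z,\eta}$ consist of $H'$ and the points
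\[
y+z+a_\omega\qquad\big(y\in H,\ \omega\subset J,\ (-1)^{|\omega|}=\eta_y\big).
\]
Thus each sign selects the even or the odd vertices of a small box. The design has $n$ points, and for every function $f$,
\begin{equation}\label{switch}
\sum_{u\in\cd_{z,\eta}}f(u)=\sum_{u\in H'}f(u)+\frac12\sum_{\omega\subset J}\sum_{y\in H}f(y+z+a_\omega)+\frac12\sum_{y\in H}\eta_y\Delta_af(y+z).
\end{equation}
Let $f=\one_B$ for a box $B$. The first two terms add up to $n\lambda(B)+O((\log n)^{r-1})$. The function $\Delta_a\one_B$ is a product over the coordinates and is bounded by 1. It vanishes outside $2^{|J|}$ boxes on the torus, each of volume at most $v(a)$. So the last term is $O(qv(a)+(\log n)^{r-1})$. Hence all the designs $\cd_{z,\eta}$ belong to $\cu_n$, once $A_r$ is large enough.

Let $\epsilon_h(\cd)$ be the error of the average of $\e(hY_j)$ over $\cd$. Lemma 1 gives
\begin{equation}\label{marg}
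\sum_{h\ne0}h^{-2}|\epsilon_h(\cd)|^2\lesssim D^2(G(\cd);F).
\end{equation}

(a) Let $\epsilon$ be the supremum in the statement, and put $b_y=\Delta_a\e(hY_j)(y+z)$. Compare $\eta$ with $-\eta$ in \eqref{switch} and use \eqref{marg}. This gives $|\sum_y\eta_yb_y|\lesssim n|h|\epsilon$ for all $\eta$. Choosing the signs of the real parts, and then of the imaginary parts, we get $\sum_y|b_y|\lesssim n|h|\epsilon$. Since $|b_y|\le2^r$, integration over $z$ yields
\[
q\,\|\Delta_a\e(hY_j)\|_2^2\lesssim n|h|\epsilon .
\]
Use this for $|h|\le n$ and the trivial bound $4^rq$ for $|h|>n$. Then $q\,\ce_j(a)\lesssim n\epsilon\log n+1$.

(b) Let $z$ and $\eta$ be uniform and independent of each other and of $G$. By \eqref{switch} and the orthogonality of the signs,
\[
\E|\epsilon_h(\cd_{z,\eta})|^2\ge\frac q{4n^2}\,\E\|\Delta_a\e(hY_j)\|_2^2 .
\]
Multiply by $h^{-2}$, sum over $h$, and apply \eqref{marg}.

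(c) Consider the $\ell_2$-valued function $\varphi=(\e(hY_j)/h)_{h\ne0}$, so that $\ce_j(a)=\|\Delta_a\varphi\|_2^2$. Put $\alpha=1-\kappa'$. Given $l\ne0$, use the net with $m=\sum_i(l_i-1)_+\ge|l|-r$. Then \eqref{owen}, \eqref{gain} and \eqref{marg} give $\|Q_l\varphi\|_2^2=O(b^{-\alpha|l|})$.

If a function $g$ of one variable is constant on the $b$-adic intervals of length $b^{-k}$, then $\|g(\cdot+t)-g\|_2^2\le4\min(1,|t|b^k)\|g\|_2^2$. Apply this to $Q_l\varphi$ in each variable of $J$ and sum over $l$. Since $0<\alpha<1$,
\[
\|\Delta_a\varphi\|_2=O\Big(\sum_lb^{-\alpha|l|/2}\prod_{i\in J}\min(1,|a_i|b^{l_i})^{1/2}\Big)=O\big(v(a)^{\alpha/2}\big).
\]
Finally $n_av(a)^\alpha\le n_a^{1-\alpha}\le n^{\kappa'}$.
\end{proof}

By Lemma 3, for $0<\kappa<1$ the bounds (L1)--(L3) all follow from $R_n(G)\gtrapprox n^\kappa$.

\begin{proof}[\bf Proof of Theorem 3]
Let $u_0$ be the given point, and let $J$ index the $q$ nonzero derivatives of $Y_j$. Put $a_i=\tau/\partial_iY_j(u_0)$, with $\tau>0$ chosen so that $v(a)=1/n$. Then $\tau$ is of order $n^{-1/q}$. For large $n$ and all $u$ in a fixed neighborhood of $u_0$, the mean value theorem gives
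\[
\tau/2\le Y_j(u+a_\omega)-Y_j(u)\le3q\tau/2<1/2\qquad(\omega\ne\emptyset).
\]
If $Y_j(u)<t<Y_j(u)+\tau/2$, the arc $[t-1/2,t)$ contains $Y_j(u+a_\omega)$ only for $\omega=\emptyset$. By \eqref{arc}, $\ce_j(a)\gtrsim\tau$. Hence $R_n(G)\gtrsim n^{1-1/q}$. A shift of the input does not change $\ce_j(a)$, and Lemma 3 completes the proof.
\end{proof}

We now show that small roughness forces a simple structure. From here on $m=\lceil\log_2n\rceil$. For $l\in\mathbb N_0^r$, let $\lfloor u\rfloor_l$ be $u$ with its $i$th coordinate truncated to $l_i$ binary digits. Given $k\ge2$, let $\mathbf v_0,\dots,\mathbf v_{k-1}$ be the standard basis of $\br^k$. A \emph{term} is a function $\pm\one_B\mathbf v_c$, where $B\subset\mathbb T^r$ is a dyadic box of volume at least $2^{-m}$.

\begin{lemma}
There is a constant $C_1=C_1(r,s)$ with the following property. Let $G$ be a random generator of $F$, let $k\ge2$, and let $M\ge C_1km^r\max\{1,R_n(G)\}$. Then there are a generator $G'$ of $F$, a number $t\in[0,1)$ and a set $\Omega$ with $\lambda(\Omega)\le M/n$ such that the labels
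\[
c_j(u)=\big\lfloor k\{F_j(G_j'(u))-t\}\big\rfloor,\qquad j=1,\dots,s,
\]
where $\{\cdot\}$ is the fractional part, have the following properties outside $\Omega$.

{\rm(a)} $\mathbf v_{c_j(u)}=g_j(u)$, where the function $g_j$ is a sum of at most $M$ terms.

{\rm(b)} $c_j(u)=c_j(\lfloor u\rfloor_l)$ for some $l=l(u,j)$ with $|l|\le m$.
\end{lemma}

\begin{proof}
Take $z$ and $t$ uniform and independent of each other and of $G$. Put $G'=G(\cdot+z)$ and $\phi_j=\mathbf v_{c_j}$, and let $|\cdot|_1$ be the $\ell_1$-norm on $\br^k$. The entries of $\Delta_a\phi_j$ are integers, so their absolute values are at most their squares. By \eqref{arc}, for every fixed $u$,
\begin{equation}\label{diff}
\E|\Delta_a\phi_j(u)|_1\le k\,\E\,\ce_j(a)\le kR_n(G)\max\{v(a),1/n\}.
\end{equation}

In one variable, let $S_lf(u)=f(\lfloor u\rfloor_l)$, $S_{-1}=0$ and $d_l=S_l-S_{l-1}$. In $r$ variables, let $d_l=\bigotimes_id_{l_i}$, and let $\mathcal A=\sum_{|l|\le m}d_l$ be Smolyak's operator. Telescoping one variable at a time gives
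\begin{equation}\label{rem}
{\rm Id}-\mathcal A=\sum_{i=1}^r\ \sum_{l_1+\dots+l_{i-1}\le m}d_{l_1}\otimes\dots\otimes d_{l_{i-1}}\otimes\big({\rm Id}-S_{m-l_1-\dots-l_{i-1}}\big)\otimes{\rm Id}\otimes\dots\otimes{\rm Id}.
\end{equation}
For $l\ne0$, the value $d_lf(u)$ has the form $\pm\Delta_af(u')$ with $v(a)\le2^{-|l|}$, where $J$, $a$ and $u'$ do not depend on $f$. Each of the $O(m^{r-1})$ summands in \eqref{rem} has the same form with $v(a)\le2^{-m}$. So \eqref{diff} implies
\begin{align*}
\E\sum_j\sum_{0<|l|\le m}2^{|l|}\int|d_l\phi_j|_1\,d\lambda&\lesssim km^rR_n(G),\\
\E\sum_j\int|\phi_j-\mathcal A\phi_j|_1\,d\lambda&\lesssim km^{r-1}R_n(G)/n .
\end{align*}
By Markov's inequality, some realization of $(G,z,t)$ satisfies both bounds without the expectations. Fix it. Put $g_j=\mathcal A\phi_j$, and let $\Omega$ be the set where $\phi_j\ne g_j$ for some $j$. These functions have integer entries, so the second bound gives $\lambda(\Omega)\le M/n$.

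The function $d_l\phi_j$ has integer entries and is constant on the dyadic boxes with sides $2^{-l_i}$. It is therefore a sum of $2^{|l|}\int|d_l\phi_j|_1\,d\lambda$ terms, and for $l=0$ it is a single term. So the first bound gives (a). Finally, $g_j(u)$ is a linear combination of the basis vectors $\phi_j(\lfloor u\rfloor_l)$ with $|l|\le m$. If it equals the basis vector $\phi_j(u)$, that vector must be one of them. This is (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem 2]
Choose $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, $\int\psi=0$ and $\psi=1$ on $[1/8,3/8]$. For a dyadic cube $Q$, let $\psi_Q$ be $\psi^{\otimes s}$ with its argument rescaled to $Q$. With independent fair signs $\xi_Q$, put
\[
p_\xi=1+\sum_{l\ge1}w_l\sum_{Q\text{ of side }2^{-l}}\xi_Q\psi_Q,\qquad w_l=\frac{2^{-l\beta}}{4l^2}.
\]
Then $1/2\le p_\xi\le3/2$, and the marginals are uniform. The $l$th summand has $C^\beta$-norm $O(l^{-2})$, so $p_\xi\in C^\beta$. Let $\mu_\xi$ be the corresponding copula. We show that almost every $\xi$ has the required property.

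Fix $r$ and a large $n$. Define $l$, $k$ and $M$ by
\[
2^{l(s+\beta)}\le n<2^{(l+1)(s+\beta)},\qquad k=2^{l+3},\qquad M=\Big\lfloor\frac{2^{ls}}{64\cdot8^sm^2}\Big\rfloor .
\]
A \emph{code} consists of a multiple $t'\in[0,1)$ of $n^{-2}$ and functions $g_1,\dots,g_s$, each a sum of at most $M$ terms. There are at most $2k(m+1)^r2^m$ distinct terms. Hence the number of codes is $\exp(O(Mm))=\exp(O(2^{ls}/m))$.

For $c\in\{0,\dots,k-1\}^s$, let $V_c=\prod_j[t'+c_j/k,\,t'+(c_j+1)/k)$ modulo 1. Say that the code \emph{describes} $\xi$ if
\[
\sum_c\Big|\mu_\xi(V_c)-\lambda\{u:\ g_j(u)=\mathbf v_{c_j}\text{ for all }j\}\Big|\le4M/n .
\]

Suppose that one code describes both $\xi$ and $\xi'$, and that these differ in exactly $\Delta$ signs, all at level $l$. Every cube $Q$ of side $2^{-l}$ contains a cell $V_c$ on which $\psi_Q=1$, because an interval of length $2/k$ contains a full grid interval. Therefore $2w_lk^{-s}\Delta\le8M/n$. Since $l\le m$ and $2^{l(s+\beta)}\le n$, this gives $\Delta\le2^{ls}/4$.

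Condition on the signs outside level $l$. The level-$l$ sign vectors described by a given code then lie in a Hamming ball of radius $2^{ls}/4$. By Hoeffding's inequality this ball has probability at most $\exp(-2^{ls}/8)$. So the probability that some code describes $\xi$ is at most $\exp(O(2^{ls}/m)-2^{ls}/8)$, which is summable in $n$. By the Borel--Cantelli lemma we can fix $\xi$ such that, for every $r$ and all large $n$, no code describes $\xi$.

Let $G$ be a random generator of $\mu_\xi$, and suppose that $M\ge C_1km^r\max\{1,R_n(G)\}$. Take $t$ and $g_1,\dots,g_s$ from Lemma 4, and round $t$ down to a multiple $t'$ of $n^{-2}$. The marginals are uniform, so rounding changes the labels on a set of measure at most $sk/n^2\le M/n$. Together with $\Omega$ this makes an exceptional set of measure at most $2M/n$. Hence the code $(t',g_1,\dots,g_s)$ describes $\xi$, a contradiction. For large $n$ we conclude that, uniformly in $G$,
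\[
R_n(G)>\frac M{C_1km^r}\gtrsim\frac{n^{(s-1)/(s+\beta)}}{(\log n)^{r+2}}.
\]
Lemma 3 completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem 5, lower bound]
Let $V$ be the part of the simplex where all $x_j\ge1/(2s)$. It has probability $\gamma=2^{1-s}$. Let $G$ be a random generator, put $R=\max\{1,R_n(G)\}$, and set
\[
k=\Big\lfloor\frac{\gamma n}{2C_1m^rR}\Big\rfloor .
\]
It suffices to prove $k\lessapprox n^{s/(2s-2)}$, since then $R\gtrapprox n^{(s-2)/(2s-2)}$. So we may assume that $k$ is large. Apply Lemma 4 with $M=\gamma n/2$.

The marginal $F_j(x)=1-(1-x)^{s-1}$ is bi-Lipschitz on the $j$th projection of $V$, and there it stays away from 0 and 1. Thus, within $V$, the $j$th label determines $x_j$ up to $O(1/k)$. Let $\mathcal H$ be the set of label vectors of the points of $V$. Since $\sum_jx_j=1$, there is a constant $C_2=C_2(s)$ such that
\begin{itemize}
\item[(i)] any $s-1$ entries of a vector in $\mathcal H$ leave at most $C_2$ possible values for the remaining entry;
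\item[(ii)] the points of $V$ with a given label vector have probability at most $C_2k^{1-s}$.
\end{itemize}

The set $\{G'\in V\}\setminus\Omega$ has measure at least $\gamma/2$. By Lemma 4(b) and the pigeonhole principle, it has a subset $U$ of measure at least $\gamma'=\gamma/(2(m+1)^{rs})$ on which
\[
c_j(u)=c_j(\lfloor u\rfloor_{l^j})\qquad(j=1,\dots,s)
\]
for fixed $l^1,\dots,l^s$ with $|l^j|\le m$. Define $\tilde c_j(u)=c_j(\lfloor u\rfloor_{l^j})$ on all of $\mathbb T^r$. Each $\tilde c_j$ is a function of a fixed set of at most $m$ binary digits of $u$. Let $\zeta$ be the vector of those digits that belong to at least two of these $s$ sets. It has at most $sm/2$ entries. For uniform $u$, the variables $\tilde c_1,\dots,\tilde c_s$ are conditionally independent given $\zeta$.

Put $\tau=\gamma'/(2sC_2)$. Call a value of $\tilde c_j$ \emph{light} if its conditional probability given $\zeta$ is less than $\tau$. Condition on $\zeta$ and on the other $s-1$ labels, and use (i). This shows that
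\[
\lambda\{\tilde c\in\mathcal H\text{ and }\tilde c_j\text{ is light}\}\le C_2\tau .
\]
On $U$ we have $\tilde c=c\in\mathcal H$. So $U$ has a subset of measure at least $\gamma'/2$ on which no label is light. For each value of $\zeta$, each $\tilde c_j$ has at most $1/\tau$ values that are not light. Hence the label vector takes at most $2^{sm/2}\tau^{-s}$ values on this subset. By (ii),
\[
\gamma'/2\le C_2k^{1-s}\,2^{sm/2}\tau^{-s}.
\]
Both $1/\gamma'$ and $1/\tau$ are $O(m^{rs})$, and $2^m<2n$. Therefore $k^{s-1}\lessapprox n^{s/2}$, uniformly in $G$. Lemma 3 completes the proof.
\end{proof}

\end{document}
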